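# A note on the size of linear programs for ranking assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best assignment of an $n\times n$ problem is the optimum of a linear program with $n^2$ inequalities. This note asks how many inequalities are needed for the next-best assignment, when extra variables are allowed and the constraints may depend on the assignments already listed, but not on the costs. For the second best assignment the answer is $\Theta(n^3)$, so Murty's partition is optimal up to a constant factor. This remains true if the program only has to recover a fixed fraction $1/\alpha$ of the gap between the two best costs. For $1\le\alpha\le n$, the least size lies between $\Omega(n^3/(\alpha^3\log^6 2\alpha))$ and $O(n^3/\alpha)$. For fixed $\alpha$, the order is still $n^3$ when up to $n/\log n$ assignments are excluded. For fixed $\alpha$ and $\varepsilon>0$, the worst-case order for the second best assignment in networks with $m\ge n^{1+\varepsilon}$ arcs is $mn$.

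**Key words:** Ranking assignments, extended formulations, forbidden vertices

**AMS classification:** 90C27, 90C05, 52B12

## 1 Introduction

The ranking assignments problem asks for the $K$ cheapest assignments $a_1,\dots,a_K$ of a bipartite network with $2n$ nodes. Murty [14] solved it in 1968 by partitioning the assignments not yet listed into smaller assignment problems. Chegireddy and Hamacher [7] reached $O(Kn^3)$ time with a different partition. Pascoal, Captivo and Clímaco [15] obtained the same bound for Murty's partition by solving its subproblems in order of increasing dimension, so that analysing one assignment costs about as much as solving one assignment problem.

It is natural to ask whether this economy has a counterpart in linear programming. Each of Murty's subproblems is a linear program, and together they form a program with about $n^3/3$ inequalities whose optimum is $a_2$. Can they be merged into a program about as small as that of a single assignment problem?

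The closest earlier work is by Angulo, Ahmed, Dey and Kaibel [2], who construct polynomial-size formulations for 0–1 polytopes with forbidden vertices, starting from a formulation of the whole polytope. For the cube, forbidding a fixed number of vertices leaves the size linear [1, 2]. Conforti et al. [8] ask whether this kind of construction is optimal for the subgraph polytope with one vertex removed, and show that this amounts to determining the size needed for spanning trees. For spanning trees, Pokutta [16] proves a cubic lower bound for symmetric formulations with approximation factor below $3/2$, while quadratic size suffices at $3/2$. The assignment polytope itself needs $n^2$ inequalities for $n\ge4$ [9]. No superquadratic lower bound seems to be known when one assignment is removed.

The present note answers the question negatively. Cubic size is necessary, with no symmetry assumption, even to estimate the gap $c(a_2)-c(a_1)$ within an arbitrarily large constant factor. Saving a power of $n$ in size is possible exactly when a power of $n$ is lost in accuracy. Algorithms behave differently. The gap is the length of a shortest cycle under the reduced costs, so, given $a_1$ and optimal dual variables, it can be estimated within a factor 2 in randomized $\tilde O(n^2)$ time [6].

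Section 2 defines the formulations. Section 3 derives upper bounds from Murty's partition and two variants of it. Section 4 proves the lower bounds for exact formulations, for approximate ones, and for sparse networks.

## 2 The assignment problem with forbidden assignments

Consider a bipartite network with $n$ rows, $n$ columns and a set $\mathcal A$ of $m$ arcs. It is *complete* if $m=n^2$. An assignment is identified with its 0–1 matrix, and $c(x)=\sum c_{ij}x_{ij}$. By Birkhoff's theorem, the convex hull of the assignments is the set of nonnegative matrices supported on $\mathcal A$ whose row and column sums are 1.

A *formulation of size $s$* is a set
$$Q=\{x:\ Ax+By\le b,\ A'x+B'y=b'\ \text{ for some } y\},$$
where the first system has $s$ inequalities. Variables and equations are not counted.

Let $F$ be a set of $K\ge1$ assignments, not containing all of them, and let $\alpha\ge1$. Then $Q$ is an *$\alpha$-formulation for $F$* if it contains every assignment outside $F$ and, for every real cost matrix $c$,
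$$\min_{x\in Q}c(x)-c(a_1)\ \ge\ \frac1\alpha\Big(\min_{a\notin F}c(a)-c(a_1)\Big),\tag{1}$$
where $a_1$ is a best assignment for $c$. The least size of such a formulation is denoted by $s_\alpha(F)$.

Clearly $s_\alpha(F)\le s_1(F)$. A 1-formulation describes exactly the convex hull of the assignments outside $F$. In particular, if $F=\{a_1,\dots,a_K\}$, its optimal value is $c(a_{K+1})$.

One member of $F$ will often be made the identity, by renumbering the columns. The arcs $(i,j)$ with $i\ne j$ then form a directed graph on $\{1,\dots,n\}$, and assignments correspond to sets of node-disjoint directed cycles. A cycle $t$ is identified with the assignment that follows $t$ and fixes all other nodes. Throughout, $\log$ is to base 2 and $z^-=\max\{-z,0\}$.

## 3 Formulations for ranking assignments

Let $H_1,\dots,H_k\subseteq\mathcal A$. Following Balas [3], the convex hull of the assignments contained in at least one $H_r$ is given by
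$$x=\sum_r x^r,\qquad \sum_r\theta_r=1,\qquad x^r\ge0,\tag{2}$$
where $x^r$ is supported on $H_r$ and has all row and column sums equal to $\theta_r$. This formulation has size $\sum_r|H_r|$.

Suppose the network is complete and $F$ consists of the identity. The $r$-th set of Murty's partition fixes $(1,1),\dots,(r-1,r-1)$ and forbids $(r,r)$. Fixed arcs need no inequality in (2), so
$$s_1(F)\le\sum_{k=2}^n(k^2-1)\le \frac{n^3}3+\frac{n^2}2.\tag{3}$$
Repeating the partition for $K$ assignments gives size $O(Kn^3)$.

### 3.1 Two variants of Murty's partition

The first variant treats several rows at once, trading accuracy for size.

**Theorem 1.** *In any network, if $K=1$ then $s_\alpha(F)\le\lceil n/\lfloor\alpha\rfloor\rceil\,(m+1)$.*

*Proof.* Let $F$ consist of the identity, and divide the rows into $\lceil n/\lfloor\alpha\rfloor\rceil$ blocks $I_r$ of at most $\alpha$ rows. Use (2) with every $H_r=\mathcal A$, and add the inequalities
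$$\sum_{i\in I_r}x^r_{ii}\le(|I_r|-1)\theta_r.$$
Every assignment other than the identity is feasible. If $\theta_r>0$, some diagonal entry of $x^r/\theta_r$ is at most $1-1/\alpha$. When this matrix is written as a convex combination of assignments, those outside $F$ therefore have total weight at least $1/\alpha$. This gives (1). ∎

The second variant shows that the cubic term need not be paid $K$ times. It adapts the idea of trimming and balancing, used by Uno [18] to enumerate perfect matchings.

**Theorem 2.** *In any network, $s_1(F)\le mn+6Kn^2(2+\log n)$.*

*Proof.* By (2), it suffices to cover the assignments outside $F$ by subnetworks containing no member of $F$. The cover is built recursively, starting from $H=\mathcal A$.

Let $F_H$ be the set of members of $F$ contained in $H$, and let $H'$ be their union. For each row $i$, add to the cover the network obtained from $H$ by deleting the arcs of $H'$ in row $i$. These $n$ networks have at most $n|H|$ arcs in total. They contain no member of $F$, and they cover every assignment of $H$ that is not contained in $H'$.

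If $|F_H|=1$, nothing remains to be covered. Otherwise take a row of maximum degree $d\ge2$ in $H'$, and split its arcs into two sets of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Deleting one set or the other from $H'$ gives two networks, to which the procedure is applied.

Each of these networks has at most $nd$ arcs. They contain $k_1,k_2\ge d/3$ members of $F$, since every arc of $H'$ belongs to a member of $F_H$. The first step, applied to both, thus adds at most $2n^2d\le6n^2\min\{k_1,k_2,n\}$ arcs.

The recursion tree is binary and has $K$ leaves. At most $K/n$ of its nodes have $k_1,k_2\ge n$, and they contribute at most $K$ to $\sum\min\{k_1,k_2,n\}$. At every other internal node, charge one unit to each leaf on the smaller side. A leaf is charged only when its subtree has fewer than $n$ leaves and at least doubles, so it is charged at most $1+\log n$ times. The sum is therefore at most $K(2+\log n)$. ∎

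### 3.2 Example

Consider the cost matrix
$$C=\begin{bmatrix}0&0&0&0\\1&0&0&0\\1&1&0&0\\1&1&1&0\end{bmatrix}.$$
The identity costs 0 and the second best assignment costs 1. Murty's formulation has $15+8+3=26$ inequalities and returns 1.

The formulation of Theorem 1 with a single block has 17 inequalities and returns $1/4$. It accepts the point with weight $3/4$ on the identity and weight $1/4$ on the cycle $1\to2\to3\to4\to1$. Thus a small fraction of a long cycle passes for a whole assignment. Section 4.2 uses matrices of this kind, with the nodes in random order, against every small formulation.

## 4 Lower bounds

All the lower bounds use the following form of Yannakakis' factorization argument [19]; see [4] for its use with approximations.

**Lemma 1.** *Let $Q$ be a formulation of size $s$ containing a nonempty set $T$ of assignments. There are nonnegative functions $v_0,\dots,v_s$ on $T$ with the following property. Whenever $c(x)\ge\gamma$ holds on $Q$, there are $u_0,\dots,u_s\ge0$ such that*
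$$c(t)-\gamma=\sum_{r=0}^s u_rv_r(t)\qquad(t\in T).$$

*Proof.* Choose a feasible $y$ for each $t$. Let $v_r(t)$ be the slack of the $r$-th inequality at $(t,y)$, and let $v_0=1$. Take $u_0=\min_Qc-\gamma$, and let $u_1,\dots,u_s$ be optimal dual multipliers of the inequalities. ∎

In Sects. 4.1 and 4.2 the network is complete, and
$$q=\lfloor(n-\lfloor\log K\rfloor)/3\rfloor$$
is assumed positive.

Some member of $F$ is distinguished from all the others by at most $\lfloor\log K\rfloor$ rows. To find it, repeatedly choose a row on which the remaining members disagree, and keep those that use the least frequent of the arcs occurring there. Each step at least halves their number.

Make this member the identity, and choose disjoint sets $V_1,V_2,V_3$ of $q$ nodes each, avoiding the chosen rows. Let $T$ be the set of the $q^3$ directed triangles $V_1\to V_2\to V_3\to V_1$. None of them belongs to $F$.

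### 4.1 Exact formulations

The exact case follows from a counting argument in the spirit of Kaibel and Weltge [10].

**Theorem 3.** *In the complete network, $s_1(F)\ge q^3-1$.*

*Proof.* Colour the nodes independently and uniformly with two colours. Diagonal arcs cost 0. An arc of a triangle in $T$ costs 2 if its ends have the same colour, and 1 otherwise. All other arcs cost 4.

A triangle in $T$ costs 6 if it is monochromatic, and 4 otherwise. Any other cycle uses an arc of cost 4 or has at least six arcs. Hence Lemma 1 applies with $\gamma=4$.

Let $S_r$ be the support of $v_r$. If $u_r>0$, all triangles of $S_r$ are monochromatic, and every monochromatic triangle lies in such an $S_r$. Taking expectations,
$$q^3/4\le\sum_{r=0}^s|S_r|\,\Pr[\text{all triangles of }S_r\text{ are monochromatic}].$$

Divide $S_r$ into connected components, two triangles being adjacent if they share a node. Suppose a component has $k_i$ nodes in $V_i$. It is monochromatic with probability $2^{1-k_1-k_2-k_3}\le1/4$, and it has at most $k_1k_2k_3\le2^{k_1+k_2+k_3-3}$ triangles. Different components are independent. If there are $j$ of them, the $r$-th term is thus at most $j4^{-j}\le1/4$. Hence $s+1\ge q^3$. ∎

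For $K=1$, Murty's formulation (3) is therefore within a factor $9+o(1)$ of the smallest one.

### 4.2 Approximate formulations

The proof above relies on assignments of zero slack, which are no longer available when $\alpha>1$. They are replaced by signed weights on $T$, under which the assignments appear cheaper than they are.

Such weights are the pseudo-distributions used in [5, 11] for constraint satisfaction problems. The general theorems of those papers lose a constant factor in the exponent, so separating $n^2$ from $n^3$ needs a direct analysis. Lemma 2 is a version of Fiorini's hyperplane separation bound (see [17]).

**Lemma 2.** *In any network, let $F$ contain the identity and let $T$ be a nonempty set of assignments outside $F$. Let a cost matrix $c$ and weights $\omega:T\to\mathbb R$ be defined on a finite probability space. Suppose that, for some $R,\delta,D>0$:*

1. *the identity costs 0, every other assignment costs at least 1, and $c(t)\le R$ for $t\in T$;*
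2. *$\mathbb E[\omega(t)(c(t)-1/\alpha)]\le-\delta$ for every $t\in T$;*
3. *$\mathbb E\big[\big(\sum_{t\in S}\omega(t)\big)^-\big]\le D$ for every $S\subseteq T$.*

*Then $s_\alpha(F)+1\ge\delta|T|/(RD)$.*

*Proof.* By (1), Lemma 1 applies with $\gamma=1/\alpha$. Discard the functions $v_r$ that vanish identically, and scale the others to have maximum 1. Then $u_r\le R$.

The function $v\mapsto\mathbb E[(\sum_tv(t)\omega(t))^-]$ is convex, so condition 3 bounds it by $D$ on all of $[0,1]^T$. Consequently
$$-\delta|T|\ \ge\ \sum_r\mathbb E\Big[u_r\sum_tv_r(t)\omega(t)\Big]\ \ge\ -(s+1)RD.\qquad∎$$

Two standard Chernoff bounds will be used (see [13]). If $Z$ is a sum of independent variables with values in $[0,\beta]$, and $\mathbb EZ\le E$, then
$$\Pr[Z\le\mathbb EZ-y]\le e^{-y^2/(2\beta E)}\quad(y>0),\qquad \Pr[Z\ge y]\le e^{-y/\beta}\quad(y\ge8E).\tag{4}$$

**Lemma 3.** *Let $U,U'$ be disjoint sets of nodes, labelled independently and uniformly in $\mathbb Z_h$. Let the arcs from $U$ to $U'$ have weights in $[0,1]$ with total $W\ge10^6hp^2$, where $p>0$. Say that $(u,v)$ is hit if the label of $v$ is that of $u$ plus 1. With probability at least $1-(|U|h+1)e^{-p}$, the arcs hit have total weight at least $5W/(6h)$.*

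*Proof.* Let $W_u$ be the weight leaving $u$, and call $u$ big if $W_u\ge288ph$. Given the label of $u$, its arcs are hit independently. By (4), the weight hit at a big node is at least $11W_u/(12h)$, except with probability $e^{-p}$.

For any other $u\in U$ and any label $\ell$, the weight from $u$ to nodes labelled $\ell$ has mean below $288p$. It is therefore at most $\beta=2304p$, except with probability $e^{-p}$. Fix labels on $U'$ for which all these upper bounds hold.

The weights hit at the nodes that are not big are now independent, lie in $[0,\beta]$, and have means $W_u/h$. Their sum falls short of its mean by more than $W/(12h)$ with probability at most $e^{-W/(288\beta h)}\le e^{-p}$. The two losses add up to at most $W/(6h)$. ∎

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, in the complete network and for every $\alpha\ge1$,*
$$s_\alpha(F)+1\ \ge\ \frac{\kappa\,q^3}{\alpha^3\log^6 2\alpha}.$$
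*This holds even if (1) is required only for 0–1 cost matrices whose best assignment is unique and belongs to $F$.*

*Proof.* Let $g=2^J$ be the least power of two with $g\ge6\alpha(J+2)$, so that $g=O(\alpha\log2\alpha)$. Give each node an independent uniform label $\lambda(i)\in\{0,\dots,g-1\}$. Put $c_{ij}=1$ if $i\ne j$ and $\lambda(j)\le\lambda(i)$, and $c_{ij}=0$ otherwise. Every cycle costs at least 1, so condition 1 of Lemma 2 holds with $R=3$.

*The weights.* For each *scale* $h\in\{1,2,4,\dots,g\}$, let $\lambda_h(i)=\lfloor h\lambda(i)/g\rfloor$. Put $\rho_h(i,j)=h$ if $\lambda_h(j)\equiv\lambda_h(i)+1\pmod h$, and $\rho_h(i,j)=0$ otherwise. For $t\in T$ define
$$\mu_h(t)=\sum_{e\in t}\rho_h(e)-2,\qquad \mu(t)=\sum_h\frac h{2g-1}\,\mu_h(t),\qquad \omega(t)=\mu(t)+\frac1g,$$
where $e$ ranges over the three arcs of $t$. The coefficients $h/(2g-1)$ add up to 1.

Given the label of either end of $e$, the mean of $\rho_h(e)$ is 1. Hence $\mathbb E\mu_h(t)=1$. Also, given the labels of both ends of an arc $e\in t$, the mean of $\mu_h(t)$ is $\rho_h(e)$.

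The product $\rho_h(i,j)c_{ij}$ is nonzero only if $\lambda_h(i)=h-1$ and $\lambda_h(j)=0$. It follows that
$$\mathbb E[\mu_h(t)c(t)]=\sum_{e\in t}\mathbb E[\rho_h(e)c_e]\le\frac3h,$$
and so
$$\mathbb E[\omega(t)(c(t)-1/\alpha)]\le\frac{3(J+1)}{2g-1}-\frac1\alpha+\frac3g\le-\frac1{2\alpha}.$$
This is condition 2 with $\delta=1/(2\alpha)$. It remains to prove condition 3 with $D=O(g^2\log^4g)$.

*Decomposition of $S$.* Let $|S|=N\ge1$, and put $p=\ln(8N^2g^2)$ and $A=2\cdot10^6p^2$. Repeatedly choose an arc lying in the largest number of remaining triangles of $S$, and remove these triangles. They form a *book*, and the chosen arc is its *spine*.

For each power of two $d$, the books with size in $[d,2d)$ form a *class*. There are at most $1+\log N\le p$ nonempty classes. Fix one, with $b$ books and $N'\ge bd$ triangles. By the greedy choice, every arc lies in fewer than $2d$ of its triangles. Let $Y_h$ be the sum of $\mu_h$ over the class.

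*A bound at every scale.* Consider a book of $k<2d$ triangles and one end of its spine. Given the label of that end, the values of $\rho_h$ on its $k$ other arcs in the book are independent, lie in $[0,g]$, and have mean 1. By (4), their sum is at least $k-2\sqrt{dgp}$, except with probability $e^{-p}$. Apply this to both ends of every spine. Since $\rho_h\ge0$ on the spines,
$$Y_h\ge-4b\sqrt{dgp}.\tag{5}$$

*A gain at coarse scales.* Call $h$ *coarse* if $h=1$ or $h\le b/A$. For $h=1$, $Y_h=N'$. For any other coarse $h$, weight each arc by the number of triangles of the class containing it, divided by $2d$.

Each of the three pairs $(V_1,V_2)$, $(V_2,V_3)$, $(V_3,V_1)$ then carries weight $N'/(2d)\ge b/2\ge10^6hp^2$. Apply Lemma 3 to each pair, omitting the nodes that lie on no triangle of the class. Except with probability $3(N'h+1)e^{-p}$,
$$Y_h\ge3\cdot\tfrac56N'-2N'\ge bd/2.\tag{6}$$

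*Combining the scales.* Over all classes and scales, the failure probabilities add up to at most $8Ng(J+1)e^{-p}\le1/N$. Suppose no failure occurs.

If every scale is coarse, the sum of $\mu$ over the class is positive. Otherwise the largest coarse scale exceeds $b/(2A)$, and its coefficient in $\mu$ exceeds $b/(4Ag)$. Use (6) at that scale and (5) at the others. With $y=b\sqrt d$, the sum of $\mu$ over the class is at least
$$\frac{y^2}{8Ag}-4y\sqrt{gp}\ \ge\ -32Ag^2p.$$
Adding the classes gives $\sum_S\mu\ge-C_0g^2p^4$, where $C_0$ is an absolute constant.

Since $\mu\ge-2$ always, failures contribute at most 2 to the expectation. Thus
$$\mathbb E\Big[\Big(\sum_{t\in S}\omega(t)\Big)^-\Big]\le2+\max\{0,\ C_0g^2\ln^4(8N^2g^2)-N/g\}.$$
If $N\le g^6$, the right side is $O(g^2\log^4g)$. If $N>g^6$, then $N/g\ge g^2\sqrt N$ and the right side is $O(g^2)$. Lemma 2 now gives $s_\alpha(F)+1=\Omega(q^3/(\alpha g^2\log^4g))$, which is the stated bound. ∎

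Theorems 1, 2 and 4 together give the following.

**Corollary 1.** *Let the network be complete and $n$ sufficiently large.*

1. *For fixed $\alpha$, $s_\alpha(F)=\Omega(n^3)$ whenever $1\le K\le2^{n/2}$, and $s_\alpha(F)=\Theta(n^3)$ whenever $1\le K\le n/\log n$.*
2. *For $K=1$, $\alpha$-formulations of size $n^{3-\Omega(1)}$ exist if and only if $\alpha\ge n^{\Omega(1)}$.*

### 4.3 Sparse networks

A network with $m$ arcs has only $O(m^{3/2})$ triangles, so longer cycles are needed to match the bound $O(mn)$ of Theorem 1. Long cycles in layered graphs play a similar role in the conditional time bounds of [12]. The graph used here is a layered generalized de Bruijn graph.

Let $2\le d\le w$ be integers, and put $\tau=\lceil\log_dw\rceil$ and $L=2\tau-1$. Arrange $3L$ copies of $\mathbb Z_w$ as layers in a circle. Join node $x$ of each layer to the nodes $dx,dx+1,\dots,dx+d-1$ of the next. Adding the diagonal arcs gives a network with $3Lw$ rows and $3Lw(d+1)$ arcs.

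**Lemma 4.** *In this network, if $F$ consists of the identity, then $s_\alpha(F)+1\ge w^2d/(2\alpha)^{C_1L}$, where $C_1$ is an absolute constant.*

*Proof.* Let $V_1,V_2,V_3$ be the first, middle and last $L$ layers. Let $T$ be the set of cycles of length $3L$, and let $\Delta$ be the largest number of them passing through three given nodes, one in each $V_i$.

*Counting cycles.* The walks of $k$ arcs from $x$ end at $d^kx+j$, for $0\le j<d^k$. Hence between $\lfloor d^k/w\rfloor$ and $\lceil d^k/w\rceil$ of them end at each node of the layer reached. In particular, $|T|\ge d^{3L}/2$.

Three nodes, one in each $V_i$, cut a cycle into three paths of at most $2L-1$ arcs. Any two of these paths have at least $L+1=2\tau$ arcs together, so at most one has fewer than $\tau$ arcs. With its ends fixed, a path of $k\ge\tau$ arcs has at most $2d^k/w$ choices, and a path of any length $k\ge1$ has at most $d^{k-1}$. Therefore $\Delta\le4d^{3L}/(w^2d)$, and
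$$|T|/\Delta\ge w^2d/8.\tag{7}$$

*Costs and weights.* Let $g=\lceil3\alpha\rceil$, and take independent uniform labels $\lambda(i)\in\{0,\dots,g-1\}$. Diagonal arcs cost 0. An arc $(i,j)$ from the last layer to the first costs 0 if $\lambda(j)=\lambda(i)+1$ as integers. An arc between any other two layers costs 0 if $\lambda(j)=\lambda(i)$. All remaining arcs cost 1. No cycle has cost 0, so condition 1 of Lemma 2 holds with $R=3L$.

For $t\in T$, put $\mu(t)=0$ unless $\lambda$ is constant on each of the three sets $t\cap V_i$. If it is, with values $\ell_1,\ell_2,\ell_3$, put
$$\mu(t)=g^{3L-3}\big(g[\ell_2=\ell_1]+g[\ell_3=\ell_2]+g[\ell_1\equiv\ell_3+1\ (\mathrm{mod}\ g)]-2\big),$$
where brackets denote indicators.

The factor $g^{3L-3}$ cancels the probability that the three sets have constant labels. Expectations involving $\mu$ thus become averages over uniform $\ell_1,\ell_2,\ell_3$. Averaging over one $\ell_i$ turns each of the two terms containing it into 1. This shows that
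$$\mathbb E\mu(t)=1,\qquad\mathbb E[\mu(t)c(t)]=1/g,\qquad\mathbb E[\mu(t)\mid\text{labels outside }V_i]\ge0.\tag{8}$$
In the second equality, the only contribution comes from the arc entering the first layer, with $\ell_3=g-1$ and $\ell_1=0$.

Put $\eta=1/(3Lg)$ and $\omega=\mu+\eta$. Then
$$\mathbb E[\omega(t)(c(t)-1/\alpha)]\le2/g-1/\alpha\le-1/g,$$
which is condition 2.

*Condition 3.* Let $B=3g^{3L-2}$. The values of $\mu$ lie in an interval of length $B$ containing 0. Let $S\subseteq T$ have $N\ge1$ elements, and define $y>0$ by $By^3\Delta=\eta N/4$.

Let $N_v$ be the number of cycles of $S$ through $v$, and call $v$ *heavy* if $N_v>LN/y$. Since $\sum_{v\in V_i}N_v=LN$, each $V_i$ has at most $y$ heavy nodes. So at most $y^3\Delta$ cycles of $S$ have a heavy node in every $V_i$, and the sum of $\mu$ over these cycles is at least $-\eta N/4$.

Divide the other cycles into sets $S_1,S_2,S_3$, so that those in $S_i$ have no heavy node in $V_i$. Let $Y_i=\sum_{t\in S_i}\mu(t)$, and fix the labels outside $V_i$. By (8), the conditional mean of $Y_i$ is nonnegative.

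Changing the label of $v\in V_i$ changes $Y_i$ by at most $BN_v$, and does not change it if $v$ is heavy. The squares of these bounds add up to at most $\sigma=B^2L^2N^2/y$. By the bounded differences inequality [13], $Y_i$ falls more than $z$ below its mean with probability at most $e^{-2z^2/\sigma}$. Hence
$$\Pr[Y_i<-\eta N/4]\le e^{-\xi y},\qquad\xi=\eta^2/(8B^2L^2).$$

If none of these three events occurs, then $\sum_S\omega\ge0$. In every case $\sum_S\omega\ge-BN$. Therefore
$$\mathbb E\Big[\Big(\sum_{t\in S}\omega(t)\Big)^-\Big]\le3BNe^{-\xi y}=\frac{12B^2\Delta}\eta\,y^3e^{-\xi y}\le\frac{24B^2\Delta}{\eta\,\xi^3}=g^{O(L)}\Delta.$$
Lemma 2 and (7) complete the proof. ∎

**Theorem 5.** *Fix $\alpha\ge1$ and $0<\varepsilon\le1$, and let $n$ be sufficiently large.*

1. *For every $m$ with $n^{1+\varepsilon}\le m\le n^2$, some network with $n$ rows and at most $m$ arcs has an assignment $a$ with $s_\alpha(\{a\})=\Omega(mn)$. This matches Theorem 1.*
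2. *Some network with $n$ rows and at most $2n$ arcs has an assignment $a$ with $s_\alpha(\{a\})\ge n^2/2^{O(\sqrt{\log n})}$.*

*Proof.* For the first statement, take
$$k=\lceil2/\varepsilon\rceil,\qquad w=\lfloor n/(6k)\rfloor,\qquad d=\min\{w,\lfloor m/n\rfloor-1\}.$$
For the second, take
$$k=\lceil\sqrt{\log n}\rceil,\qquad d=2^k,\qquad w=\lfloor n/(6kd)\rfloor.$$

In both cases $2\le d\le w\le d^k$, so $L<2k$ and $3Lw\le n$. Add rows and columns having only their diagonal arc until there are $n$ of each. This does not change $s_\alpha$. The network has $n+3Lwd$ arcs, which is at most $m$ in the first case and at most $2n$ in the second.

In the first case $L$ is bounded and $w^2d=\Omega(mn)$. In the second, $L=O(\sqrt{\log n})$ and $w^2d\ge n^2/2^{O(\sqrt{\log n})}$. Lemma 4 gives both bounds. ∎

## 5 Conclusions

Excluding one assignment raises the size of the assignment linear program from $n^2$ to order $n^3$. Murty's partition attains this order, and no cost-independent formulation of smaller order estimates the gap to the second best assignment within a constant factor. For fixed $\varepsilon>0$ and networks with $m\ge n^{1+\varepsilon}$ arcs, the corresponding worst-case order is $mn$. These results concern the size of linear programs and do not bound the running time of general ranking algorithms.

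Two questions are left open. When $\alpha$ grows with $n$, the exponent of $\alpha$ in the saving is only shown to lie between 1 and 3. When $K$ is larger than $n/\log n$, the bounds of Theorems 2 and 3 no longer match.
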